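# Message Passing with Truncated Positional Encodings Detects Cut Vertices Only When They Are Mixed

Claude

*Autonomous unpublished manuscript*

## Abstract

Flora, Black, Wong, and Nayyeri (2026) recommend mixing truncated positional encodings (PEs) from three families: eigenspace projections, $k$-harmonic distances, and walk counts. We ask whether a mixture can compute a natural graph property that no truncation of a single family can. We show that biconnectivity is such a property. On connected graphs, message passing with the first $p$ eigenspaces, $h$ harmonic distances, and $w$ walk counts as edge features detects cut vertices **if and only if $p\ge2$ and $h\ge1$**. The effective resistances of the edges classify every vertex except at most one, and the algebraic connectivity classifies the last. No fixed number of further harmonic distances and walk counts can replace this one eigenvalue. Finally, no truncated mixture can count biconnected components, although the untruncated harmonic distances can.

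## 1 Introduction

Message-passing neural networks (MPNNs) are at most as expressive as the 1-WL test (Xu et al., 2019; Morris et al., 2019). In particular, they cannot tell whether deleting a vertex disconnects the graph (Zhang et al., 2023). A common way to strengthen them is to supply a PE as an edge feature. Complete spectral and walk PEs grow with the graph, so only their first few terms are kept.

Flora et al. (2026) showed that truncation makes different families of PEs incomparable, and found that mixing families helps in experiments. Incomparability implies that a mixture separates more pairs of graphs than its ingredients do. It does not say whether the mixture can solve any new problem, or whether a longer truncation of one family would solve that problem just as well.

We settle both questions for biconnectivity. Cut vertices are easy to find by depth-first search, so our concern is what the encodings reveal to an MPNN, rather than running time.

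### 1.1 Our Contributions

We classify all mixtures of the first $p$ eigenspaces, $h$ harmonic distances, and $w$ walk counts, used as edge features on connected graphs.

| Task | Mixtures that solve it |
|---|---|
| Detect bridges | exactly those with $h\ge1$ |
| Detect cut vertices, or decide biconnectivity | exactly those with $h\ge1$ **and** $p\ge2$ |
| Count biconnected components | none |

The middle row is our main result. Its positive half needs only one number per edge, the effective resistance, and one number per graph, the algebraic connectivity. The earlier guarantee for resistances (Zhang et al., 2023) uses all $\binom n2$ of them and global aggregation.

For the negative half, we construct a connected and a disconnected edge-transitive graph that agree on any prescribed number of positive and negative spectral moments. All of our examples are simple and unweighted, and all proofs are by hand.

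## 2 Related Work

**Truncated Positional Encodings.** Flora et al. (2026) define the Sparse-$\psi$-WL test that we use. For the $k$-harmonic distances of Black et al. (2024), they place it strictly between 1-WL and 3-WL. Velingker et al. (2023) had shown that edge resistances take MPNNs beyond 1-WL. Neither paper determines whether these networks find cut vertices. We borrow from Flora et al. the idea of letting a long path occupy the bottom of the spectrum.

**Biconnectivity.** The closest work is that of Zhang et al. (2023), who proposed biconnectivity as a measure of expressivity. They proved that color refinement with all-pairs resistances determines the cut vertices and the block-cut tree. Like them, we use the equality case of the triangle inequality and compare a vertex with whole color classes. Our difficulty is that the distances involved are not part of the input. Bennett et al. (2025) test a cut vertex with $2n-3$ resistance queries, which may involve non-adjacent pairs. Kiefer and Neuen (2022) show that 3-WL (2-FWL) detects separators of size at most two.

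**Spectral Tools.** We use an identity for the resistance matrix (Bapat, 2004), whose vertex weights are the resistance curvature of Devriendt and Lambiotte (2022). We also use the Perron components of Kirkland and Fallat (1998). Our main construction combines orthogonal partitions from design theory (Bailey, 1996) with the finite-difference cancellation familiar from the Prouhet–Tarry–Escott problem.

## 3 Background

Input graphs are simple, unweighted, and connected, with $n\ge3$ vertices. We write $u\sim v$ for adjacency, $A$ for the adjacency matrix, $L$ for the Laplacian, and $\{\!\{\cdot\}\!\}$ for multisets. The distinct eigenvalues of $L$ are $0=\lambda_1<\dots<\lambda_l$, with eigenspace projections $\Pi_1,\dots,\Pi_l$. The ***algebraic connectivity*** is $\lambda_2$.

**Biconnectivity.** A ***cut vertex*** or ***bridge*** is a vertex or edge whose deletion disconnects the graph. A graph with no cut vertex is ***biconnected***. A ***block***, or biconnected component, is a maximal connected subgraph with no cut vertex of its own.

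**Positional Encodings.** The ***$k$-harmonic distance*** is given by
$$H^k(u,v)^2=(1_u-1_v)^T(L^+)^k(1_u-1_v),$$
and $R(u,v)=H^1(u,v)^2$ is the ***effective resistance***. For integers $p,h,w\ge0$, the ***truncated mixture*** is
$$\psi_{p,h,w}(u,v)=\Big(\big(\lambda_i,\Pi_i(u,v)\big)_{1\le i\le\min(p,l)},\ \big(H^k(u,v)\big)_{1\le k\le h},\ \big(A^t(u,v)\big)_{1\le t\le w}\Big).$$

**WL Tests.** The ***Sparse-$\psi$-WL test*** starts from a constant coloring and sets
$$\chi^{(t)}(v)=\Big(\chi^{(t-1)}(v),\ \{\!\{(\psi(v,u),\chi^{(t-1)}(u)):u\sim v\}\!\}\Big).$$
It bounds MPNNs with edge features $\psi$, and MPNNs with injective layers attain it. The case $\psi=R$ is ***Sparse-Resistance-WL***.

Two vertices, possibly of different graphs, are ***equivalent*** if their colors agree for all $t$. Two graphs are ***indistinguishable*** if their multisets of colors agree for all $t$. For graphs with at most $n$ vertices, the joint partition is stable after $2n$ iterations.

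The test ***detects cut vertices*** if no cut vertex is equivalent to a non-cut vertex. It ***detects bridges*** if the feature and endpoint colors of an edge determine whether it is a bridge. It ***decides biconnectivity*** if it distinguishes every biconnected graph from every graph with a cut vertex.

## 4 Mixtures of Truncated Positional Encodings

**Theorem 4.1.** *Let $p,h,w\ge0$. On connected graphs, the following hold for the Sparse-$\psi_{p,h,w}$-WL test.*

1. *It detects bridges if and only if $h\ge1$.*
2. *It detects cut vertices if and only if $h\ge1$ and $p\ge2$. The same condition characterizes when it decides biconnectivity.*
3. *It fails to distinguish some pair of graphs with different numbers of blocks.*

We state the ingredients below and combine them in Section 4.5.

### 4.1 Effective Resistance

A ***resistance median*** is a vertex $u$ that minimizes $\sum_zR(u,z)$.

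**Theorem 4.2.** *Let $v\in V_G$ and $v'\in V_H$ be equivalent under Sparse-Resistance-WL. Suppose that at least one of the following holds:*

- *$v$ is not the unique resistance median of $G$;*
- *$\lambda_2(G)=\lambda_2(H)$.*

*Then $v$ is a cut vertex if and only if $v'$ is.*

Thus edge resistances leave at most one vertex of each graph in doubt. The proof is in Appendix B. The idea is that the average resistance to a color class solves a Laplacian system whose right-hand side is visible on the edges. The colors therefore determine this average up to an additive constant, which is enough to test the triangle inequality for equality.

### 4.2 $k$-Harmonic Distances

The exceptional vertex really occurs, and neither higher harmonics nor walks remove it.

**Theorem 4.3.** *For all $h,w$, there are a graph $G$ with a cut vertex and a biconnected graph $H$ that are indistinguishable by Sparse-$\psi_{1,h,w}$-WL.*

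The proof is in Appendix C. Both graphs consist of one vertex joined to one side of an edge-transitive bipartite graph. Symmetry reduces the edge features to finitely many traces, and the Chinese remainder theorem lets us match these exactly.

### 4.3 Eigenspace Projections and Walk Encodings

Without harmonic distances, even bridges are invisible.

**Theorem 4.4.** *For all $p,w$, there are a graph $G$ with a bridge and a biconnected graph $H$ that are indistinguishable by Sparse-$\psi_{p,0,w}$-WL.*

The proof is in Appendix D.

### 4.4 Limits of Mixing

**Counting Blocks.** A mixture can know that a vertex separates the graph without knowing into how many pieces.

**Theorem 4.5.** *For all $p,h,w$, there are graphs with different numbers of blocks that are indistinguishable by Sparse-$\psi_{p,h,w}$-WL.*

All-pairs resistances determine the block-cut tree (Zhang et al., 2023). Hence no truncated mixture on the edges is as strong as that single encoding on all pairs. The next theorem shows that truncation is what prevents counting.

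**Theorem 4.6.** *Let $G,H$ have at most $n$ vertices. If $v\in V_G$ and $v'\in V_H$ are equivalent under Sparse-$\psi_{0,2n,0}$-WL, then $G-v$ and $H-v'$ have equally many components. In particular, this test determines the number of blocks.*

**Iterations.** The smallest successful mixture is $\psi_{2,1,0}$. It detects cut vertices within $2n$ iterations, and this is optimal up to a constant factor.

**Theorem 4.7.** *For infinitely many $n$, a cut vertex of one $n$-vertex graph and a non-cut vertex of another have the same Sparse-$\psi_{2,1,0}$-WL color for more than $n/30$ iterations.*

Theorem 4.5 is proved in Appendix C, and Theorems 4.6 and 4.7 in Appendix E.

### 4.5 Proof of Theorem 4.1

An edge is a bridge exactly when its resistance is $1$ (see Devriendt and Lambiotte, 2022, Property 1). Together with Theorem 4.4, this gives part 1.

If $h\ge1$ and $p\ge2$, every edge feature determines both $R$ and $\lambda_2$. By Theorem 4.2, the test detects cut vertices and hence decides biconnectivity. If $p\le1$ or $h=0$, then Theorem 4.3 or Theorem 4.4 shows that it does neither. This gives part 2. Part 3 is Theorem 4.5. ∎

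## 5 Conclusion

For cut vertices, two short truncations from different families do what no fixed truncation of one family can. The resistances and the algebraic connectivity each miss some cut vertices, but they never miss the same one.

As usual for WL tests, our results assume exact features and do not address training. Two questions remain open.

- The graphs in Theorem 4.3 grow very quickly with $h$. The number of harmonics needed to detect cut vertices on $n$-vertex graphs, without eigenspaces, is unbounded and at most $2n$. What is its order of growth?
- We classified initial segments of each family. Could a different exponent, such as the biharmonic distance, replace the resistance in the successful mixture?

## A Preliminaries

Let $L_v$ be $L$ with row and column $v$ deleted. It is positive definite and block diagonal, with one irreducible block for each component $S$ of $G-v$. Its off-diagonal entries are nonpositive. By Perron–Frobenius theory, each block has an entrywise positive inverse. The least eigenvalue $\mu_S$ of the block is simple and has a positive unit eigenvector $\phi_S$. No other eigenvalue of the block has a positive eigenvector.

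The first two lemmas are known (see Section 2), and we include their short proofs. Define
$$\kappa(u)=1-\tfrac12\sum_{z\sim u}R(u,z).$$

**Lemma A.1.** *(a) We have $R(u,z)\le R(u,v)+R(v,z)$. For $u,z\ne v$, equality holds exactly when $u$ and $z$ lie in different components of $G-v$.*

*(b) The resistance matrix satisfies $LR=2(\kappa\mathbf 1^T-I)$, and $\sum_u\kappa(u)=1$.*

*Proof.* For $u,z\neq v$ we have $R(u,v)=L_v^{-1}(u,u)$ and $R(u,z)=(1_u-1_z)^TL_v^{-1}(1_u-1_z)$. Hence $R(u,v)+R(v,z)-R(u,z)=2L_v^{-1}(u,z)$, which gives (a).

Let $\zeta$ be the diagonal of $L^+$. Then $R=\zeta\mathbf 1^T+\mathbf 1\zeta^T-2L^+$, so $LR=a\mathbf 1^T-2I$ for some vector $a$. Comparing diagonals gives $a=2\kappa$. Multiplying by $\mathbf 1^T$ on the left gives $\sum_u\kappa(u)=1$. ∎

**Lemma A.2.** *Let $\mu=\min_S\mu_S$, over the components of $G-v$. Then $\lambda_2=\mu$ if and only if at least two components attain the minimum. In that case, every $\lambda_2$-eigenvector is supported on the components that attain it.*

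*Proof.* Let $y$ be a unit $\lambda_2$-eigenvector. The vector $y-y(v)\mathbf 1$ vanishes at $v$, so its Rayleigh quotient gives
$$\lambda_2\ge\mu\,(1+n\,y(v)^2)\ge\mu.$$
If $\lambda_2=\mu$, then $y(v)=0$ and $y$ is a combination of the $\phi_S$ with $\mu_S=\mu$. There are at least two of these, since $y\perp\mathbf 1$. Conversely, two such vectors have a nonzero combination orthogonal to $\mathbf 1$. Its Rayleigh quotient is $\mu$, so $\lambda_2\le\mu$. ∎

**Lemma A.3.** *Assign types to the vertices of $G$ and $H$, with equally many of each type in the two graphs. Suppose that $\{\!\{(\psi(u,z),\operatorname{type}(z)):z\sim u\}\!\}$ depends only on the type of $u$, across both graphs. Then $G$ and $H$ are indistinguishable by Sparse-$\psi$-WL.*

*Proof.* By induction on $t$, the color $\chi^{(t)}(u)$ depends only on the type of $u$. ∎

**Lemma A.4.** *Fix $p,r\ge1$ and $\varepsilon>0$. Suppose a connected graph consists of a path of $m$ vertices of degree two and $r$ other vertices. If $m$ is large enough, then $L$ has at least $p$ distinct eigenvalues below $\varepsilon$.*

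*Proof.* The principal submatrix on the path has eigenvalues $2-2\cos\frac{\pi i}{m+1}$ for $1\le i\le m$. By interlacing, for large $m$, at least $p(r+1)$ eigenvalues of $L$ lie below $\varepsilon$, counted with multiplicity. An eigenvector for a given eigenvalue is determined by its values off the path and at the first path vertex. So each multiplicity is at most $r+1$. ∎

## B Edge Resistances Miss at Most One Cut Vertex

### B.1 Preliminaries

Suppose $v\in V_G$ and $v'\in V_H$ are equivalent under some Sparse-$\psi$-WL test, and let $\chi$ be the joint stable coloring. Vertices of the same color have the same multiset of pairs (edge feature, neighbor color). By connectivity, the same colors occur in both graphs.

Let $d_{ij}$ be the number of neighbors of color $j$ of a vertex of color $i$. In either graph, the class sizes satisfy $n_id_{ij}=n_jd_{ji}$. By connectivity again, the class sizes in $G$ and $H$ are proportional. The numbers $d_{ij}$ also define a matrix $\bar L$, indexed by colors, such that in both graphs
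$$L(f\circ\chi)=(\bar Lf)\circ\chi.\tag{1}$$
A ***color function*** is a function on $V_G\sqcup V_H$ of the form $f\circ\chi$. We apply $L$ to each graph separately.

**Lemma B.1.** *Let $F$ be a function on $V_G\sqcup V_H$.*

*(a) If $LF$ is a color function, then so is $F$, after adding a constant on $V_H$.*

*(b) If $(L+sI)F$ is a color function for some $s>0$, then so is $F$.*

*Proof.* The functions on $V_G$ that are constant on color classes form an $L$-invariant subspace. It contains the constants and is invariant under $L^+$ and $(L+sI)^{-1}$, which are polynomials in $L$. So in either case $F=f\circ\chi$ on $V_G$ for some $f$.

By (1), the difference $F-f\circ\chi$ on $V_H$ lies in the kernel of $L$ in case (a), and of $L+sI$ in case (b). It is therefore constant in case (a) and zero in case (b). ∎

### B.2 Proof of Theorem 4.2

**Step 1: the medians have the same colors.** The function $\kappa$ is a color function and sums to $1$ on each graph. The class sizes are proportional, so they are equal. In particular, both graphs have the same order $n$.

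Let $\tau=R\mathbf 1$ in each graph. Lemma A.1(b) gives $L\tau=2(n\kappa-\mathbf 1)$. By Lemma B.1, $\tau$ is a color function up to a constant on $V_H$. Its sets of minimizers, $Z_G$ and $Z_H$, are therefore unions of the same color classes and have the same size. In particular, $Z_G=\{v\}$ if and only if $Z_H=\{v'\}$.

**Step 2: the case $Z_G\ne\{v\}$.** In each graph, with $Z$ its set of medians, define
$$\Phi(u)=\frac1{|Z|}\sum_{z\in Z}R(u,z).$$
Then $L\Phi=2(\kappa-1_Z/|Z|)$, so $\Phi$ is also a color function up to a constant on $V_H$. We claim that
$$v\text{ is a cut vertex}\iff\Phi(u)-\Phi(v)=R(u,v)\text{ for some }u\sim v.\tag{2}$$

Suppose $v$ is a cut vertex. Some component $S$ of $G-v$ has fewer than $n/2$ vertices. Let $u\in S$. By Lemma A.1(a), the difference $R(u,z)-R(v,z)$ equals $R(u,v)$ for $z\notin S$, and is at least $-R(u,v)$ for $z\in S$. Hence
$$\tau(u)-\tau(v)\ge(n-2|S|)R(u,v)>0.$$
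So $S$ contains no median. Averaging over $z\in Z_G$ now gives $\Phi(u)-\Phi(v)=R(u,v)$ for every $u\in S$, and some such $u$ is adjacent to $v$.

Conversely, suppose this equality holds for some $u\sim v$. Each term $R(u,z)-R(v,z)$ in the average is at most $R(u,v)$, so each equals $R(u,v)$. Choose $z\in Z_G\setminus\{v\}$. By Lemma A.1(a), $u$ and $z$ lie in different components of $G-v$. This proves (2).

The same argument applies to $v'$. The right side of (2) depends only on the color of the vertex, so the theorem holds in this case.

**Step 3: the case $Z_G=\{v\}$.** Now $v$ and $v'$ are the only vertices of their color in their respective graphs. Let $Q$ be the graph on the remaining colors in which $i$ and $j$ are adjacent when $d_{ij}>0$. If $Q$ is disconnected, then both $v$ and $v'$ are cut vertices.

If $Q$ is connected, delete row and column $\chi(v)$ from $\bar L$. The resulting matrix is irreducible with nonpositive off-diagonal entries, so it has a positive eigenvector. Call its eigenvalue $\mu$. By (1), this vector lifts to positive $\mu$-eigenvectors of $L_v$ and $L_{v'}$. Hence $\mu_S=\mu$ for every component $S$ of $G-v$ and of $H-v'$.

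By Lemma A.2, $v$ is a cut vertex exactly when $\lambda_2(G)=\mu$, and $v'$ is one exactly when $\lambda_2(H)=\mu$. In this case the hypothesis gives $\lambda_2(G)=\lambda_2(H)$, which completes the proof. ∎

## C Truncated Harmonic Distances Do Not Decide Biconnectivity

Increasing $h$ or $w$ only strengthens the test, so assume $h,w\ge1$. Put $c=h+w+1$. The proof has three steps.

1. We define edge-transitive bipartite graphs with adjustable eigenvalue multiplicities.
2. We choose a disconnected one and a connected one with matching traces.
3. We attach a new vertex and show that these traces determine all edge features.

### C.1 The Bipartite Graphs

Let $q=(q_0,\dots,q_c)$ be positive integers. A ***point*** is an element of $\prod_{T\subseteq[c]}[q_{|T|}]$. For $i\in[c]$, an ***$i$-cell*** is a maximal set of points that agree in every coordinate $T$ with $i\notin T$. Cells with different indices are regarded as distinct. Let $X(q)$ be the point–cell incidence graph, and put
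$$N_s=\prod_{t=0}^sq_t^{\binom st}\qquad(0\le s\le c).$$

There are $N=N_c$ points, each of degree $c$. There are $cN_{c-1}$ cells, each of degree $b=N_c/N_{c-1}$. Every coordinate except $T=\emptyset$ can be changed within some cell, so $X(q)$ has exactly $q_0$ components.

Permuting $[c]$, or permuting the values of one coordinate, gives an automorphism. These automorphisms act transitively on points, on cells, and on incident pairs.

Let $E_i$ be the orthogonal projection that averages a function on the points over each $i$-cell. It averages over the coordinates $T\ni i$, so the $E_i$ commute. Set
$$E=\sum_{i=1}^cE_i,\qquad Y=(c+1)I-E.$$
The incidence matrix $B$ satisfies $BB^T=bE$.

For $J\subseteq[c]$, consider the joint eigenspace on which $E_i=0$ for $i\in J$ and $E_i=I$ otherwise. On it, $Y$ has eigenvalue $|J|+1$. The functions fixed by all $E_i$ with $i\notin J$ are those that depend only on coordinates $T\subseteq J$. They form a space of dimension $N_{|J|}$. By Möbius inversion, the dimension of the joint eigenspace depends only on $|J|$. Calling it $\nu_{|J|}$, we obtain
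$$N_s=\sum_{j=0}^s\binom sj\nu_j,\qquad\operatorname{tr}Y^r=\sum_{j=0}^c\binom cj\nu_j(j+1)^r\quad(r\in\mathbb Z).\tag{3}$$

### C.2 Matching Traces

Primed symbols refer to a second sequence $q'$.

**Lemma C.1.** *There are $q,q'$ with $q_0\ge2$, $q_0'=1$, $N=N'$, and $b=b'\ge2$, such that $\operatorname{tr}Y^r=\operatorname{tr}(Y')^r$ for all integers $-h\le r\le w$.*

*Proof.* Define
$$\delta_s=\sum_{j=0}^s(-1)^j\binom sj(j+1)^h.$$
Up to sign, this is the $s$-th forward difference of $x^h$ at $1$. So $\delta_s=0$ for $s>h$. For $s\le h$ it is nonzero, because the $s$-th derivative of $x^h$ is positive on $[1,\infty)$. Let $P=\prod_{s=0}^h|\delta_s|$. We construct $q,q'$ with
$$N_s-N_s'=P\delta_s\qquad(0\le s\le c).\tag{4}$$
Write $N_s=q_sa_s$, where $a_s=\prod_{t<s}q_t^{\binom st}$ depends only on earlier terms. For $s\le h$, we also maintain $q_s\equiv q_s'\equiv1\pmod P$.

Start with $q_0=1+P$ and $q_0'=1$. Now let $1\le s\le h$. A prime dividing both $a_s$ and $a_s'$ would divide both $N_{s-1}$ and $N_{s-1}'$. It would then divide $P\delta_{s-1}$, and hence $P$. This contradicts $a_s\equiv1\pmod P$. Thus $a_s$ is coprime to both $a_s'$ and $P$.

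By the Chinese remainder theorem, there are arbitrarily large $q_s'$ with
$$q_s'a_s'+P\delta_s\equiv0\pmod{a_s},\qquad q_s'\equiv1\pmod P.$$
Choose one for which $q_s=(q_s'a_s'+P\delta_s)/a_s$ is positive. Then (4) holds at $s$, and $q_s\equiv1\pmod P$. For $s>h$, take $q_s=a_s'$ and $q_s'=a_s$.

Since $c-1>h$, equation (4) gives $N=N'$ and $b=b'$. Also $b'\ge q_c'=a_c\ge q_0\ge2$.

Finally, the first equation in (3) is a triangular system, so (4) forces $\nu_j-\nu_j'=P(-1)^j(j+1)^h$. Therefore
$$\operatorname{tr}Y^r-\operatorname{tr}(Y')^r=P\sum_{j=0}^c(-1)^j\binom cj(j+1)^{h+r}.$$
For $-h\le r\le w$, this is a multiple of the $c$-th difference of a polynomial of degree less than $c$. So it vanishes. ∎

### C.3 Matching Edge Features

Let $W$ be a connected graph with a distinguished vertex $o$, possibly just that vertex. Form $G_W$ from $W\sqcup X(q)$ by joining $o$ to every point. Form $H_W$ from $W\sqcup X(q')$ in the same way. The types are "point", "cell", and one type for each vertex of $W$.

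**Lemma C.2.** *(a) Let $1\le k\le h$ and $1\le t\le w$. For $u=z$ or $u\sim z$, the entries $(L^+)^k(u,z)$ and $A^t(u,z)$ depend only on the types of $u$ and $z$, and agree in $G_W$ and $H_W$.*

*(b) There is $\varepsilon>0$, independent of $W$, such that the two Laplacians have the same eigenvalues below $\varepsilon$. The entries of the corresponding projections depend only on types and agree in the two graphs.*

*Proof.* Identify the vertex sets by a type-preserving bijection. Let $U$ be the space of functions that are constant on each type. It is invariant under both Laplacians, and they agree on it because $N,b,c$ agree.

A function in $U^\perp$ vanishes on $W$ and sums to zero on the points and on the cells. On such functions, $L$ acts as its positive definite principal submatrix
$$M=\begin{pmatrix}(c+1)I&-B\\-B^T&bI\end{pmatrix}.$$
Let $\varepsilon$ be the smaller of the least eigenvalues of $M$ and $M'$. Every eigenvector with eigenvalue below $\varepsilon$ lies in $U$. This proves (b).

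For (a), let $U_0$ be the span of the indicator vectors of the points and of the cells. It is invariant under $M$ and $M'$, which agree on it. Padding with zeros on $W$, we have
$$(L^+)^k=(L^+)^k\operatorname{proj}_U+M^{-k}-M^{-k}\operatorname{proj}_{U_0}.$$
The entries of the first and third terms depend only on types and agree in the two graphs. The same decomposition holds for $A^t$, with $M^{-k}$ replaced by $A_X^t$, where $A_X$ is the adjacency matrix of $X(q)$. It remains to compare $M^{-k}$ and $A_X^t$ with their primed versions, on the diagonal and on incident pairs.

*Inverse powers.* Put $\beta=b-x$ and $K=\big((c+1-x)\beta I-bE\big)^{-1}$. For $x$ near $0$, block inversion gives
$$\sum_{k\ge1}x^{k-1}M^{-k}=(M-xI)^{-1}=\begin{pmatrix}\beta K&KB\\B^TK&\beta^{-1}(I+B^TKB)\end{pmatrix}.$$
By transitivity, each relevant entry equals the average of the entries of its kind. The values at a point, at an incident pair, and at a cell are therefore
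$$\frac{\beta\operatorname{tr}K}{N},\qquad\frac{b\operatorname{tr}(KE)}{cN},\qquad\frac1\beta\Big(1+\frac{b^2\operatorname{tr}(KE)}{cN}\Big).$$
Now $E=(c+1)I-Y$, and
$$K=\sum_{j\ge0}x^j(b+c+1-x)^j(bY)^{-j-1}.$$
So the coefficients of $x^0,\dots,x^{h-1}$ in the three values depend only on $N,b,c$ and on $\operatorname{tr}Y^r$ for $-h\le r\le0$. These agree by Lemma C.1.

*Walks.* The matrix $A_X^{2j}$ vanishes on incident pairs. Its diagonal sums to $b^j\operatorname{tr}E^j$ over the points, and also over the cells. The matrix $A_X^{2j-1}$ has zero diagonal, and its entries on incident pairs sum to $b^j\operatorname{tr}E^j$. By transitivity, these sums determine the entries. They agree for $j\le w$ by Lemma C.1. ∎

### C.4 Proofs of Theorems 4.3 and 4.5

*Proof of Theorem 4.3.* Let $W$ be the single vertex $o$. Both graphs are connected and have the same order $n$, so every entry of $\Pi_1$ is $1/n$. By Lemmas C.2(a) and A.3, they are indistinguishable by Sparse-$\psi_{1,h,w}$-WL.

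The vertex $o$ is a cut vertex of $G_W$ because $q_0\ge2$. It is not a cut vertex of $H_W$ because $q_0'=1$. No other vertex is a cut vertex, since every point is adjacent to $o$ and every cell contains at least two points. ∎

For example, when $h=w=1$, the sequences $q=(2,1,9,4)$ and $q'=(1,3,2,27)$ satisfy (4). They give graphs on $5887$ vertices. The eigenvalues $1,2,3,4$ have multiplicities $(2,0,48,5782)$ in $Y$ and $(1,6,39,5786)$ in $Y'$. Both inverses have trace $2927/2$.

*Proof of Theorem 4.5.* Let $W$ be a cycle through $o$. By Lemma A.4, we can make it long enough that the first $p$ distinct eigenvalues lie below the $\varepsilon$ of Lemma C.2(b). By Lemmas C.2 and A.3, the graphs are indistinguishable by Sparse-$\psi_{p,h,w}$-WL. However, $G_W$ has $q_0+1\ge3$ blocks and $H_W$ has two. ∎

## D Truncated Eigenspaces and Walks Do Not Detect Bridges

*Proof of Theorem 4.4.* Assume $w\ge1$ and let $\ell=2w+3$. Start with a long cycle $C$ containing an edge $z_1z_2$. For each sign $\pm$, add a cycle $a_1^\pm\cdots a_\ell^\pm$ and a vertex $a_0^\pm$ adjacent to $z_1$, $z_2$, and $a_1^\pm$. This is $G$, and $a_0^+a_1^+$ is a bridge.

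Form $H$ by replacing the two edges $a_\ell^\pm a_1^\pm$ with $a_\ell^\pm a_1^\mp$. It is biconnected, since it arises from $C$ by adding the open ears
$$z_1a_0^+z_2,\qquad z_1a_0^-z_2,\qquad a_0^+a_1^+\cdots a_\ell^+a_1^-a_0^-,\qquad a_1^-\cdots a_\ell^-a_1^+.$$
Give $a_i^+$ and $a_i^-$ the same type $a_i$, and give each vertex of $C$ its own type. Exchanging all signs is an automorphism of both graphs.

*Eigenspaces.* The two Laplacians agree on the functions that are symmetric under this exchange. An antisymmetric function $f$ vanishes on $C$. Each of the other $2(\ell+1)$ vertices is within distance $\ell+1$ of $C$, so Cauchy–Schwarz gives
$$\|f\|^2\le2(\ell+1)^2f^TLf.$$
Thus every eigenvector with eigenvalue below $\varepsilon=1/(2(\ell+1)^2)$ is symmetric. By Lemma A.4, for long enough $C$, this covers the first $p$ eigenspaces. So $(\lambda_i,\Pi_i(u,z))$ for $i\le p$ depends only on types and agrees in $G$ and $H$.

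*Walks.* Fix $u\in V_G$. Since $\ell=2w+3$, some edge $a_ja_{j+1}$ of the cycle of types, with $a_{\ell+1}=a_1$, has all copies of its endpoints at distance more than $w$ from $u$. Delete both copies of this edge from each graph.

Exchanging the signs of $a_{j+1},\dots,a_\ell$ is now a type-preserving isomorphism $\sigma$ between the remaining graphs. (For $j=\ell$ it is the identity.) No walk of length at most $w$ from $u$ or $\sigma(u)$ uses a deleted edge. So $\sigma$ matches the neighbors of $u$ with those of $\sigma(u)$, and $A_G^t(u,z)=A_H^t(\sigma(u),\sigma(z))$ for $t\le w$.

Together with the sign-exchange automorphisms, this verifies the hypothesis of Lemma A.3. ∎

## E Complete Encodings and Iterations

### E.1 Proof of Theorem 4.6

Let $g=(L-xI)^{-1}$, viewed as a matrix of rational functions of $x$. For an edge $uz$, put
$$f_{uz}=g_{uu}+g_{zz}-2g_{uz}=\sum_{i\ge2}\frac{\|\Pi_i(1_u-1_z)\|^2}{\lambda_i-x}.$$
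The two graphs together have at most $2n-2$ distinct nonzero eigenvalues. By a Vandermonde argument, edges with the same first $2n$ harmonic distances have the same function $f_{uz}$.

Let $\zeta(u)=g_{uu}$. From $Lg=I+xg$ we obtain
$$\big((L-2xI)\zeta\big)(u)=2-\sum_{z\sim u}f_{uz}.$$
By Lemma B.1(b), $\zeta$ is a color function for each $x<0$, and hence as a rational function. For $u\sim v$, the feature and endpoint colors of the edge therefore determine $g_{uu}$, $g_{vv}$, and $g_{uv}$.

Let $\Gamma=(L_v-xI)^{-1}$, and let $a$ be the indicator vector of the neighbors of $v$. Block inversion gives
$$(\Gamma a)(u)=g_{uv}/g_{vv},\qquad\Gamma_{uu}=g_{uu}-g_{uv}^2/g_{vv},$$
so these two functions are determined as well.

If $u$ lies in the component $S$ of $G-v$, then the least pole of $\Gamma_{uu}$ is $\mu_S$. The ratio of the residues of $\Gamma_{uu}$ and $(\Gamma a)(u)$ at this pole is
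$$\theta(v,u)=\frac{\phi_S(u)}{\sum_{z\in S,\ z\sim v}\phi_S(z)}.$$
These numbers sum to $1$ over the neighbors of $v$ in each component. So the number $\gamma(v)$ of components of $G-v$ equals $\sum_{u\sim v}\theta(v,u)$, which is determined by the color of $v$. The number of blocks is $1+\sum_v(\gamma(v)-1)$. ∎

### E.2 Proof of Theorem 4.7

Let $s\ge1$. To build $G$, take two cycles of length $4s$ sharing a vertex $v$. Let $z$ be opposite $v$ on one of them, and attach $4s-1$ leaves to $z$. To build $H$, join two vertices $v$ and $z$ by four internally disjoint paths of length $3s$. In both graphs, attach two pendant paths of $24s$ vertices to $z$. Each graph has $n=60s-2$ vertices, and $v$ is a cut vertex only in $G$.

By the series and parallel laws, every edge on a cycle in either graph has resistance $1-\frac1{4s}$. In $H$, this holds because the edge is in parallel with a resistance of $(3s-1)+s$.

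Now consider the components left by deleting $z$. On each long path, the test function $j\mapsto j$ gives $\mu_S<3/(24s)^2$. Every other component has fewer than $12s$ vertices, so Cauchy–Schwarz gives $\mu_S\ge1/(12s)^2>3/(24s)^2$. By Lemma A.2, both graphs have the same $\lambda_2$, and $\Pi_2$ is supported on the two long paths.

Hence all edges on cycles carry the same feature in both graphs. In each graph, four paths leave $v$, and their first $2s-1$ vertices after $v$ have degree two. By induction on $t$, the color after $t$ iterations of a vertex at distance $j$ from $v$ depends only on $j$ and $t$ whenever $j+t\le2s$. So the colors of $v$ agree for $2s>n/30$ iterations. ∎

## References

Bailey, R. A. Orthogonal partitions in designed experiments. *Designs, Codes and Cryptography*, 8, 1996.

Bapat, R. B. Resistance matrix of a weighted graph. *MATCH Communications in Mathematical and in Computer Chemistry*, 50, 2004.

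Bennett, H., Black, M., Nayyeri, A., and Warton, E. Graph inference with effective resistance queries. arXiv:2502.18350, 2025.

Black, M., Lin, L., Wong, W.-K., and Nayyeri, A. Biharmonic distance of graphs and its higher-order variants: Theoretical properties with applications to centrality and clustering. In *ICML*, 2024.

Devriendt, K. and Lambiotte, R. Discrete curvature on graphs from the effective resistance. arXiv:2201.06385, 2022.

Flora, J., Black, M., Wong, W.-K., and Nayyeri, A. Understanding truncated positional encodings for graph neural networks. In *ICML*, 2026. arXiv:2606.13671.

Kiefer, S. and Neuen, D. The power of the Weisfeiler–Leman algorithm to decompose graphs. *SIAM Journal on Discrete Mathematics*, 36, 2022.

Kirkland, S. and Fallat, S. Perron components and algebraic connectivity for weighted graphs. *Linear and Multilinear Algebra*, 44, 1998.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

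Velingker, A., Sinop, A. K., Ktena, I., Veličković, P., and Gollapudi, S. Affinity-aware graph networks. In *NeurIPS*, 2023.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? In *ICLR*, 2019.

Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. In *ICLR*, 2023. arXiv:2301.09505.
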